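# Avoiding Spurious Local Minima in Polynomial Networks at Optimal Width

Claude

*Autonomous unpublished manuscript*

**Abstract.** A quadratic network needs only one neuron per input dimension when its hidden weights are pushed towards an orthonormal basis, because symmetric matrices have eigendecompositions. We ask what can replace orthogonality for activations of degree $p\ge3$, and how many neurons the replacement needs. Let $D=\binom{d+p-1}{p}$, where $d$ is the input dimension. We construct a data-independent polynomial penalty for a network with $(1+O(d^{-1/9}))D/d$ neurons. On every data set, a large enough multiple of it preserves the optimal loss and makes every second-order critical point a global minimum. The previous guarantee used $D$ neurons and a special initialization, and no penalty can work below $D/d$. Our penalty selects a decomposition of each symmetric tensor which is unique up to a choice of signs. We also obtain asymptotically optimal widths for quadratic networks with many outputs, and for sigmoidal networks on generic inputs.

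## 1 Introduction

Guarantees on the training landscape of a neural network usually require far more parameters than are needed to fit the data. The typical assumption is one neuron for each sample, or for each dimension of the function space. It is then the output layer that does the fitting, and the freedom in the hidden layer goes unused.

Quadratic networks are an exception. Kazemipour, Larsen and Druckmann [1] train both layers of a network with only $d$ neurons, using the penalty $\|QQ^T-I\|_F^2$ on the hidden weights. This penalty does not depend on the data, and it vanishes at an eigendecomposition of the optimal matrix. For the activation $t^p$ they propose a similar penalty, but it needs $D=\binom{d+p-1}{p}$ neurons and a prescribed initialization. They remark that a penalty working near the maximal tensor rank might not exist [1, Appendix G].

This leads to the following question. *What is the smallest width at which some fixed penalty removes all spurious local minima, for all data, without changing the optimal loss?* We answer it asymptotically. Our contributions are:

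1. **Optimal Width:** For every $p\ge3$ the answer is $(1+o(1))D/d$ as $d\to\infty$, which is the width at which there are as many weights as unknown coefficients. The penalty pulls each neuron separately towards its own sphere. The guarantee covers the whole parameter space.

2. **A Substitute for the Eigendecomposition:** Every symmetric tensor has a decomposition with one neuron on each sphere. It is unique once the signs of the output weights of the movable neurons are prescribed.

3. **Multivariate Outputs and Smooth Activations:** For a quadratic layer with $M$ outputs, $1\ll M\ll d^2$, the answer is $(1+o(1))Md^2/(2(M+d))$. For tanh and similar activations on $N$ generic inputs, $d\ll N\le d^{O(1)}$, it is $(1+o(1))N/d$. In the last case the penalty depends on the inputs but not on the labels.

**Comparison to Previous Work** Haeffele and Vidal [5] use homogeneous regularizers to certify local minima that have a zero neuron, but these regularizers change the optimum. Ge, Lee and Ma [6] design an objective without spurious local minima for Gaussian inputs and a planted network. Wang et al. [7] analyze a modified gradient method for tensors of low rank. Our first two results need no assumption on the input distribution or the target.

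The closest landscape result for narrow networks is due to Zhang et al. [8]. At width $2N/d$ they pair the neurons and keep the hidden weights near their initial values, and they show that KKT points of this constrained problem are nearly optimal. The same doubling device gives the interpolation theorem of Madden and Thrampoulidis [9], and the theorem of Blekherman and Teitler [10] that maximal rank is at most twice generic rank. We use it too, but only for a vanishing fraction of the neurons.

Buczyński and Michałek [11] recently showed that maximal and generic rank agree asymptotically for three-way tensors. Our theorems also imply rank bounds, since a minimizer has to exist. Our subject is the further requirement that local search cannot get stuck, which a rank bound does not address. We borrow a dimension lemma from Nenashev [12] and Blomenhofer and Casarotti [13].

Section 2 sets up the problem and Section 3 states the results and outlines the proofs. Complete proofs are in the appendices.

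## 2 Preliminaries

### 2.1 Single-Layer Polynomial-Linear Networks

A neuron has a weight vector $\xi\in\mathbb R^m$, which determines a feature $\phi(\xi)$ in a Euclidean space $V$. A network of width $k$ represents
$$F(\lambda,\Xi)=\sum_{j=1}^k\lambda_j\,\phi(\xi_j),\qquad \Xi=(\xi_1,\dots,\xi_k).$$
We consider three cases, for training data $(x_n,y_n)_{n=1}^N$ with $x_n\in\mathbb R^d$.

| Network | One neuron computes | $\xi$ | $V$ | $\phi(\xi)$ | $\omega$ |
|---|---|---|---|---|---|
| Polynomial | $\lambda(q\cdot x)^p$ | $q$ | $\mathrm{Sym}^p\mathbb R^d$ | $q^{\otimes p}$ | $p$ |
| Quadratic, $M$ outputs | $\lambda w\,(q\cdot x)^2$ | $(w,q)$ | $\mathbb R^M\otimes\mathrm{Sym}^2\mathbb R^d$ | $w\otimes qq^T$ | $3$ |
| Analytic Lipschitz $\sigma$ | $\lambda\sigma(q\cdot x+\beta)$ | $(q,\beta)$ | $\mathbb R^N$ | $(\sigma(q\cdot x_n+\beta))_n$ | $1$ |

In the second case each output vector is written as a gain $\lambda$ times a vector $w\in\mathbb R^M$. In all cases $\phi$ is analytic and $\|D\phi(\xi)\|\le C(1+|\xi|)^{\omega-1}$.

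Half the mean squared error is
$$\mathcal L(\lambda,\Xi)=\tfrac12\|Y-\mathcal AF(\lambda,\Xi)\|^2 .$$
Here $Y$ is the vector of labels and $\mathcal A$ is evaluation on the inputs, both divided by $\sqrt N$. In the first two cases we scale the inputs into the unit ball. Thus $\|\mathcal A\|\le1$ throughout.

The convex counterpart of this problem has value $\mathcal L^\star=\min_{T\in V}\frac12\|Y-\mathcal AT\|^2$. Define the residual and the residual function by
$$S=\mathcal A^T(Y-\mathcal AF),\qquad s(\xi)=\langle S,\phi(\xi)\rangle .$$
Then $\mathcal L=\mathcal L^\star$ if and only if $S=0$.

A *second-order critical point* has zero gradient and positive semidefinite Hessian. Every local minimum is such a point.

**Definition 2.1.** A smooth penalty $R(\lambda,\Xi)\ge0$ is *benign* if there is a constant $\gamma_0$ with the following property. For all $Y$, all linear maps $\mathcal A$ with $\|\mathcal A\|\le1$, and all $\gamma\ge\gamma_0(1+\|Y\|)$:

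1. the function $G=\mathcal L+\gamma R$ has minimum value $\mathcal L^\star$, and this value is attained;
2. every second-order critical point of $G$ is a global minimum, and so has $R=0$ and $\mathcal L=\mathcal L^\star$.

In particular, for polynomial networks the single function $2\gamma_0R$ serves for all data sets with $|x_n|\le1$ and $|y_n|\le1$.

### 2.2 Previous Results on $\mathcal L(\lambda,\Xi)$

For $p=2$ and suitably fixed output signs, there are no spurious local minima when $k\ge2d$ [2]. With trainable output weights they occur at every width [1, Example 2.1]. For general $p$, spurious valleys are absent when $k\ge D$ [3]; see [4] for refinements. The penalized guarantees stated in [1] use $k=d$ for $p=2$, $k=Md$ for $M$ quadratic outputs, and $k=D$ for general $p$. Our proofs do not rely on these results.

### 2.3 Critical Points of Penalized Landscapes

Two examples explain the form of our results. The first adapts the example in [1], and shows that orthogonality itself is not benign on the whole parameter space.

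**Example 2.1.** Let $p=2$ and $k=d$. Suppose that the labels are positive and the inputs span $\mathbb R^d$. For every $\gamma>0$, the function $\mathcal L+\gamma\|QQ^T-I\|_F^2$ has a spurious local minimum.

*Proof.* Let $\kappa>0$ be the least eigenvalue of $\frac1N\sum_n y_nx_nx_n^T$. If all $\lambda_j<-2\gamma/\kappa$, then $\mathcal L(\lambda,Q)\ge\mathcal L(\lambda,0)+2\gamma\|Q\|_F^2$. Also $\|QQ^T-I\|_F^2\ge d-2\|Q\|_F^2$. So $(\lambda,0)$ is a local minimum, and its value exceeds the value at $(0,I)$ by $\gamma d$. ∎

Our penalty will therefore grow with $|\lambda_j|$. The second example shows that saddle points remain at any width below the one used in [1].

**Example 2.2.** Consider a polynomial network with $k<D$, and let $R\ge0$ vanish at some point $(0,Q)$. Choose $T\neq0$ orthogonal to all $q_j^{\otimes p}$, and choose data with $\mathcal A^TY=T$. Then $(0,Q)$ is a critical point of $G$ with $S=T\ne0$.

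## 3 Theoretical Guarantees: Global Optimality of Second-Order Critical Points

### 3.1 Modified Landscape $\mathcal L+\gamma R$

A *proper sphere* in $\mathbb R^m$ is a set
$$Z=\{c+\epsilon u:\ u\in E,\ |u|=1\},$$
where $E\ne0$ is a linear subspace and $\epsilon>0$. We also count a single point $\{c\}$ as a sphere. With $\Pi_E$ denoting orthogonal projection, put
$$P^0(\xi)=\big(|\Pi_E(\xi-c)|^2-\epsilon^2\big)^2+|\Pi_{E^\perp}(\xi-c)|^2$$
for a proper sphere, and $P^0(\xi)=|\xi-c|^2$ for a point. The *sphere penalty* of $Z_1,\dots,Z_k$ is the polynomial
$$R(\lambda,\Xi)=\sum_{j=1}^k(1+\lambda_j^2)\,P_j(\xi_j),\qquad P_j=P_j^0+(P^0_j)^\omega. \tag{3.1}$$
It vanishes exactly when $\xi_j\in Z_j$ for all $j$, whatever the output weights are.

### 3.2 Main Theorems: Single Output

**Theorem 3.1 (Polynomial-Linear Networks).** *For all $d\ge1$ and $p\ge3$ there are spheres $Z_1,\dots,Z_k\subset\mathbb R^d$, depending only on $d$ and $p$, with*
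$$k\le\min\Big\{\big(1+20\,d^{-1/9}\big)\frac Dd,\ \ 2\Big(\frac Dd+d\Big)\Big\},$$
*such that the following statements hold.*

1. *Their sphere penalty is benign.*
2. *Suppose that the tensors $x_n^{\otimes p}$ span $V$ and that $\gamma\ge\gamma_0(1+\|Y\|)$. For any bounded set of initial points and any small enough step size, gradient descent on $G$ converges to a global minimum from almost every point of the set.*

*Conversely, no penalty of any form is benign when $k<D/d$.*

The first bound on $k$ is the sharp one as $d\to\infty$, uniformly in $p$. The second is better in moderate dimension. The restriction $p\ge3$ is necessary: a quadratic network needs $d$ neurons, which is about twice $D/d$.

**Theorem 3.2 (Uniqueness of the Selected Decomposition).** *Take the spheres of Theorem 3.1 and prescribe a sign for each proper one. Every $T\in\mathrm{Sym}^p\mathbb R^d$ can be written as*
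$$T=\sum_{j=1}^k\lambda_j\,q_j^{\otimes p},\qquad q_j\in Z_j,$$
*where $\lambda_j$ is zero or has the prescribed sign whenever $Z_j$ is proper. The numbers $\lambda_j$ are unique, and $q_j$ is unique whenever $\lambda_j\ne0$.*

### 3.3 Outline of the Proofs

- **Step 1** (Lemma C.1). Suppose first that each neuron is constrained to its sphere. At a second-order critical point, the residual function $s$ then vanishes at each $\xi_j$, along with its derivatives tangent to $Z_j$. We call the spheres *complete* if these linear conditions are independent and force $S=0$, wherever the neurons lie. We show that complete spheres give a benign penalty.

- **Step 2** (Lemma C.2). Take a small sphere centered at a point $a$. If we already know that $s(a)=0$, then the condition $s(\xi)=0$ controls the radial derivative of $s$. A single neuron therefore controls the whole gradient at $a$. If we do not know that $s(a)=0$, we spend a second neuron, frozen at $a$. Radii on widely separated scales keep the errors from accumulating.

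- **Step 3** (Lemma C.3). The second neuron is rarely needed. A polynomial of degree $p$ with $h=\lceil(p+1)/2\rceil$ double zeros on a line vanishes on that line. On a grid of $p^t$ centers, only $h^t$ therefore need a frozen neuron. We embed the grid so that the gradients at its points are nearly independent.

- **Step 4** (Lemma B.2). Generic copies of the grid impose independent conditions until almost all of $V$ is accounted for.

### 3.4 Main Theorems: Multivariate Outputs and Smooth Activations

**Theorem 3.3 (Quadratic Networks, Multivariate Output).** *Let $M,d\to\infty$ with $M=o(d^2)$. There is a benign sphere penalty, depending only on $M$ and $d$, at a width*
$$k=(1+o(1))\frac{Md^2}{2(M+d)} .$$
*No penalty is benign when $k<M\binom{d+1}2/(M+d)$.*

**Theorem 3.4 (Smooth Activations).** *Let $\sigma$ be real analytic on $\mathbb R$, Lipschitz and not affine, and suppose that $\sigma''$ has a zero. Let $d\to\infty$ with $N/d\to\infty$ and $N\le d^{O(1)}$. For generic inputs there is a benign sphere penalty, independent of the labels, at a width $k=(1+o(1))N/d$. No penalty is benign when $k<N/(d+2)$.*

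Theorem 3.4 covers tanh, the logistic function, erf, sine, GELU and SiLU. There $\mathcal L^\star=0$, so every second-order critical point interpolates the labels. The gradient descent statement of Theorem 3.1 also holds in Theorem 3.3 when the matrices $x_nx_n^T$ span $\mathrm{Sym}^2\mathbb R^d$, and it always holds in Theorem 3.4.

## 4 Conclusions and Future Work

Once a penalty is allowed, a landscape without spurious local minima costs asymptotically no more neurons than counting parameters requires. The orthogonality penalty has a counterpart in every degree $p\ge3$, and this counterpart does not even couple the neurons.

Our results are qualitative. The radii in the construction are extremely small, we do not estimate $\gamma_0$, and we claim no bound on running time. It would be interesting to find complete spheres that are polynomially well conditioned. The exact minimal width remains open, as does the corresponding question for deep quadratic networks.

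## A Notations

- *Generic* means outside a proper algebraic subset.
- A function is *singular* at $a$ if it vanishes at $a$ together with its gradient.
- $C$ and $\kappa$ denote positive constants which may change from line to line.
- For a proper sphere $Z$ and $z=c+\epsilon u\in Z$, the tangent space is $T_z=E\cap u^\perp$. For a differentiable function $s$ we put
$$g_Z(s,z)=\epsilon^{-1}s(z)\,u+\Pi_{T_z}\nabla s(z)\ \in\ \widehat E:=E .$$
- For a point $Z=\{c\}$ we put $T_c=0$ and $g_Z(s,c)=s(c)\in\widehat E:=\mathbb R$.

Thus $g_Z(s,z)$ records the value of $s$ at $z$ and its derivatives along $Z$. We write $g_j$ for $g_{Z_j}$.

**Definition A.1.** Spheres $Z_1,\dots,Z_k$ are *complete* for $\phi$ if, for every $z\in\prod_jZ_j$, the linear map
$$J_z:V\to\prod_j\widehat E_j,\qquad J_zS=\big(g_j(\langle S,\phi\rangle,z_j)\big)_j,$$
is an isomorphism.

By compactness, complete spheres satisfy $\|J_zS\|\ge\kappa\|S\|$ uniformly in $z$. Since $J_z$ is onto, the values $\langle S,\phi(z_j)\rangle$ can be prescribed freely. Hence the vectors $\phi(z_j)$ are linearly independent.

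## B Basic Optimization and Algebraic Results

**Lemma B.1.** *Let $G$ be real analytic with compact sublevel sets, and suppose that its second-order critical points are global minima. For any bounded set of initial points and any small enough step size $\eta$, gradient descent converges to a global minimum from almost every point of the set.*

*Proof.* Choose a compact sublevel set $K$ containing the initial points. Choose a smooth compactly supported function which agrees with $G$ on a ball containing all points within distance $1$ of $K$. Let $\Lambda$ bound its Hessian.

Suppose $\eta\Lambda<1$ and $\eta\sup_K|\nabla G|\le1$. Each step then decreases $G$ by at least $\frac\eta2|\nabla G|^2$, so the iterates stay in $K$. For an analytic function, bounded iterates with this descent property converge to a single critical point [14]. For a $C^2$ function with Hessian bounded by $\Lambda<1/\eta$, the initial points that converge to a critical point with a negative Hessian eigenvalue form a null set [15]. ∎

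The next lemma and its proof come from [12, 13]. We include the argument because we need it for real subspaces.

**Lemma B.2.** *Let a product $\Gamma$ of real general linear groups act polynomially and irreducibly on a real space $W$ of dimension $D$. Let $T\subset W$ be a subspace of dimension $\nu\ge1$. For $g\in\Gamma^i$ put $\Sigma(g)=g_1T+\dots+g_iT$. For generic $g$:*

1. *$\Sigma(g)=W$ if $i=\lfloor D/\nu\rfloor+\nu$;*
2. *$\dim\Sigma(g)=i\nu$ if $i\le D/\nu-\nu$.*

*Proof.* Let $\delta_i$ be the largest dimension of $\Sigma(g)$, which is also its generic dimension. The generic dimension of $T\cap\Sigma(g)$ is $e_i=\nu+\delta_i-\delta_{i+1}$. It is nondecreasing in $i$ and at most $\nu$.

We claim that $0<e_i=e_{i+1}$ implies $\delta_i=D$. Take a generic pair $(g,g')\in\Gamma^{2i}$, and replace the entries of $g$ by those of $g'$ one at a time. Two consecutive $i$-tuples are contained in a common generic $(i+1)$-tuple. Since $e_i=e_{i+1}$, all three tuples give the same intersection with $T$. Hence $T\cap\Sigma(g)=T\cap\Sigma(g')$.

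Fixing $g'$, we find a vector $w\neq0$ that lies in $\Sigma(g)$ for generic $g$. For each $f\in\Gamma$, the same is then true of $fw$. By irreducibility, finitely many vectors $fw$ span $W$. This proves the claim.

Let $i_0\le D/\nu$ be the largest index with $\delta_{i_0}=i_0\nu$. Then $e_{i_0}\ge1$. If $\delta_{i_0+\nu-1}<D$, the claim gives $e_{i_0+\nu}\ge\nu+1$, which is impossible. So $\delta_{i_0+\nu-1}=D$, which proves Statement 1. It also gives $(i_0+\nu-1)\nu\ge D$, which proves Statement 2. ∎

## C Preliminary Results

### C.1 Optimality Conditions

**Lemma C.1.** *If $Z_1,\dots,Z_k$ are complete for $\phi$, then their sphere penalty is benign. If moreover $\mathcal A$ is injective, then $G$ has compact sublevel sets.*

*Proof.* All constants below depend only on $\phi$ and the spheres. We first record some properties of $P=P_j$. We have $\nabla P=(1+\omega(P^0)^{\omega-1})\nabla P^0$. For a proper sphere,
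$$\nabla P^0(\xi)=4\big(|\Pi_E(\xi-c)|^2-\epsilon^2\big)\Pi_E(\xi-c)+2\,\Pi_{E^\perp}(\xi-c),$$
and for a point $\nabla P^0(\xi)=2(\xi-c)$. These formulas give the following facts.

- **(a)** $|\nabla P(\xi)|\ge\kappa|\xi|^{2\omega-1}$ for large $|\xi|$.
- **(b)** The critical points of $P$ are the points of $Z$ and, for a proper sphere, the center $c$. At this center the Hessian is negative definite on $E$.
- **(c)** For $\xi$ near $Z$, let $z$ be the nearest point of $Z$. Then $P(\xi)$, $|\nabla P(\xi)|^2$ and $|\xi-z|^2$ are comparable up to constant factors, and $\nabla P(\xi)\perp T_z$.

Let $(\lambda,\Xi)$ be a second-order critical point of $G$. Since $G$ is convex in $\lambda$, we have $G(\lambda,\Xi)\le G(0,\Xi)$. This gives $\mathcal L\le\frac12\|Y\|^2$, and so $\|S\|\le\|Y\|$. Put $\delta=\|S\|/\gamma\le1/\gamma_0$. The first-order conditions are
$$s(\xi_j)=2\gamma\lambda_jP_j(\xi_j),\qquad \lambda_j\nabla s(\xi_j)=\gamma(1+\lambda_j^2)\nabla P_j(\xi_j). \tag{C.1}$$

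*Each neuron is near its sphere.* We have $|\nabla s(\xi)|\le C\|S\|(1+|\xi|)^{\omega-1}$. For $\gamma_0\ge1$, the second equation in (C.1) and (a) therefore give $|\xi_j|\le C$. The same equation then gives
$$|\nabla P_j(\xi_j)|\le C\delta\,\frac{|\lambda_j|}{1+\lambda_j^2}. \tag{C.2}$$
By taking $\gamma_0$ large, we can make $\xi_j$ as close as we like to the critical set of $P_j$.

Suppose $\xi_j$ is close to the center of a proper sphere. The second derivative of $G$ in $\xi_j$, along a unit vector $e\in E_j$, is
$$\lambda_j^2\|\mathcal AD\phi(\xi_j)e\|^2-\lambda_jD^2s(\xi_j)[e,e]+\gamma(1+\lambda_j^2)D^2P_j(\xi_j)[e,e].$$
By (b) this is at most $(1+\lambda_j^2)(C+C\|Y\|-\kappa\gamma)$. That is negative for large $\gamma_0$, a contradiction. So $\xi_j$ is close to $Z_j$. Let $z_j$ be the nearest point of $Z_j$. By (c), (C.1) and (C.2),
$$|\xi_j-z_j|\le C\delta,\qquad |s(\xi_j)|\le C\gamma\delta^2\frac{|\lambda_j|^3}{(1+\lambda_j^2)^2}\le C\delta\|S\|. \tag{C.3}$$

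*The tangential derivatives vanish.* We claim that $\nabla s(\xi_j)\perp T_{z_j}$. If $\lambda_j\ne0$, this follows from (C.1) and (c).

If $\lambda_j=0$, then (C.2) and (c) give $\xi_j=z_j$. Take a smooth curve $z(\tau)$ in $Z_j$ with $z(0)=z_j$. Let $\psi(\alpha,\tau)$ be the value of $G$ when $(\lambda_j,\xi_j)$ is replaced by $(\alpha,z(\tau))$. The Hessian of $\psi$ at the origin is positive semidefinite, and $\psi(0,\tau)$ is constant. Hence its off-diagonal entry vanishes. This entry is $-\nabla s(z_j)\cdot z'(0)$, which proves the claim.

*The residual vanishes.* The claim and (C.3) give $\|J_zS\|\le C\delta\|S\|$. Completeness gives $\|J_zS\|\ge\kappa\|S\|$. For large $\gamma_0$ we conclude that $S=0$. Then $\delta=0$, and (C.3) gives $\xi_j\in Z_j$. Thus $G=\mathcal L^\star$ at this point, while $G\ge\mathcal L^\star$ everywhere.

*Compactness and attainment.* Let $\mathcal A$ be injective. On a sublevel set of $G$, the quantities $\Xi$, $F$ and $(1+\lambda_j^2)P_j(\xi_j)$ are bounded. Suppose $|\lambda|\to\infty$ along a sequence in this set. After passing to a subsequence, $\lambda/|\lambda|\to\mu\ne0$ and $\xi_j\to z_j$. Then $\sum_j\mu_j\phi(z_j)=0$, and $z_j\in Z_j$ whenever $\mu_j\neq0$. This contradicts the linear independence noted in Appendix A. So the sublevel sets are compact.

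Finally, take $\mathcal A=I$ and $Y=T$ for an arbitrary $T\in V$. Then $G$ has a minimizer, and we have shown that it satisfies $F=T$ and $R=0$. So every $T$ is represented with zero penalty. It follows that $\mathcal L^\star$ is attained for every $\mathcal A$. ∎

### C.2 Number of Hidden Units

Fix a degree $p$ and a sequence of points $a_1,\dots,a_\ell\in\mathbb R^m$, which we call *anchors*. An anchor $a_i$ is *derived* if every polynomial of degree at most $p$ that is singular at $a_1,\dots,a_{i-1}$ vanishes at $a_i$. The other anchors are *seeds*. A derived anchor stays derived when we apply a linear map to the sequence, or insert further anchors.

**Lemma C.2.** *Let $\mathcal P$ be a vector space of polynomials of degree at most $p$. Suppose that no nonzero $s\in\mathcal P$ is singular at all of the $\ell$ anchors, and that at most $e$ of them are seeds. Then there are $k\le\ell+e$ spheres such that, for any probability measures $\mu_j$ on $Z_j$, the map*
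$$\mathcal P\to\prod_j\widehat E_j,\qquad s\mapsto\Big(\int g_j(s,z)\,d\mu_j(z)\Big)_j \tag{C.4}$$
*is an isomorphism.*

Taking point masses gives completeness. General measures are used only for Theorem 3.2.

*Proof.* We build a flag $0=U_0\subset\dots\subset U_k=\mathcal P^*$ by going through the anchors in order. Let $U$ be the current subspace. At the anchor $a$ we do two things.

1. If the functional $s\mapsto s(a)$ is not in $U$, we add it to $U$ and create the point sphere $\{a\}$.
2. We choose a subspace $E\subset\mathbb R^m$ such that the functionals $s\mapsto\nabla s(a)\cdot v$, $v\in E$, represent each directional derivative at $a$ modulo $U$ exactly once. If $E\ne0$, we add these functionals to $U$ and create a proper sphere with center $a$ and subspace $E$.

After each anchor, $U$ is spanned by all values and derivatives at the anchors seen so far. So the first operation occurs only at seeds, and $k\le\ell+e$. By hypothesis the flag ends at $\mathcal P^*$. Since $\dim U_j/U_{j-1}=\dim\widehat E_j$, the two sides of (C.4) have the same dimension. It remains to choose radii that make the map injective.

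For $0<\epsilon<1$ put $\epsilon_j=\epsilon^{2^{k-j}}$, so that $\epsilon_{j-1}=\epsilon_j^2$. If $Z_j$ is proper, give it radius $\epsilon_j$. Fix a norm on $\mathcal P$, and suppose that $s$ has norm $1$ and lies in the kernel of (C.4). Let $\rho_j$ be the largest value at $s$ of a functional in $U_j$ of norm at most $1$. We show by induction that $\rho_j\le C\epsilon_j$, with constants independent of $\epsilon$, $s$ and the measures. Clearly $\rho_0=0$.

If $Z_j=\{c_j\}$, then $s(c_j)=0$, and so $\rho_j\le C\rho_{j-1}\le C\epsilon_j$.

If $Z_j$ is proper, evaluation at its center $c_j$ belongs to $U_{j-1}$. Hence $|s(c_j)|\le C\rho_{j-1}\le C\epsilon_j^2$. For $z=c_j+\epsilon_ju\in Z_j$, Taylor's formula gives
$$g_j(s,z)=\epsilon_j^{-1}s(c_j)\,u+(\nabla s(c_j)\cdot u)\,u+\Pi_{T_z}\nabla s(c_j)+O(\epsilon_j)=\Pi_{E_j}\nabla s(c_j)+O(\epsilon_j).$$
The $\mu_j$-average of the left side is zero. So $|\Pi_{E_j}\nabla s(c_j)|\le C\epsilon_j$, and again $\rho_j\le C\epsilon_j$.

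At the end we obtain $1=\rho_k\le C\epsilon$, which is false for small $\epsilon$. ∎

For $t\ge1$ define the *grid* to be the $p^t$ points
$$a_\iota=(1,\iota_1)\otimes\dots\otimes(1,\iota_t)\in\mathbb R^{2^t},\qquad \iota\in\{1,\dots,p\}^t,$$
listed in lexicographic order.

**Lemma C.3.** *Let $p\ge3$.*

1. *At most $(3/4)^tp^t$ points of the grid are seeds.*
2. *Forms of degree $p-1$ on $\mathbb R^{2^t}$ take arbitrary prescribed values on the grid.*

*Proof.* Let $h=\lceil(p+1)/2\rceil$, and note that $h\le3p/4$. Suppose $\iota_r>h$ for some $r$. Replacing $\iota_r$ by a real variable parametrizes an affine line through $a_\iota$. The parameter values $1,\dots,h$ give earlier grid points. A polynomial of degree at most $p$ that is singular at those points has $2h>p$ zeros on the line, counted with multiplicity. It therefore vanishes at $a_\iota$. So there are at most $h^t$ seeds.

The coordinates of $a_\iota$ are the multilinear monomials in $\iota_1,\dots,\iota_t$, including $1$. Products of $p-1$ of them give every monomial of degree at most $p-1$ in each variable. Statement 2 follows by Lagrange interpolation. ∎

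## D Proof of the Main Theorems

**Proof of Theorem 3.1.** The map $S\mapsto\langle S,\phi\rangle$ identifies $V$ with the space $\mathcal P$ of forms of degree $p$. Take $t\geq1$ with $2^t<d$, and place the grid in the first $2^t$ coordinates of $\mathbb R^d$. Let $T\subset\mathcal P^*$ be spanned by the values and first derivatives at the grid points, and put $\nu=\dim T$. We claim that
$$p^t(d-2^t)\le\nu\le p^td. \tag{D.1}$$
The upper bound follows from Euler's identity. For the lower bound, use the forms $q_if(q_1,\dots,q_{2^t})$, where $i>2^t$ and $f$ has degree $p-1$. By Lemma C.3, their linear combinations have arbitrary partial derivatives in the last $d-2^t$ coordinates at the grid points.

The group $GL_d(\mathbb R)$ acts irreducibly on $\mathcal P^*$, and moving the grid by $g$ replaces $T$ by $gT$. By Lemma B.2, there are at most $D/\nu+\nu$ copies of the grid such that no nonzero form is singular on all of them. List these copies one after another, and put $\theta=(3/4)^t$. Lemmas C.2 and C.3 give complete spheres with
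$$k\le(1+\theta)\,p^t\Big(\frac D\nu+\nu\Big)\le(1+\theta)\Big(\frac D{d-2^t}+p^{2t}d\Big). \tag{D.2}$$
Using a single nonzero point in place of the grid, we have $\nu=d$ and obtain $k\le2(D/d+d)$.

It remains to derive the first bound on $k$. Since $D\ge\binom{d+2}3\ge d^2$, the second bound gives $k\le4D/d$. This suffices when $d<12$.

For $d\ge12$ take $t=\lfloor\log_{12}d\rfloor$. Increasing $p$ by one multiplies $p^{2t}/D$ by $(1+1/p)^{2t+1}/(1+d/p)$. The inequality $(1+x)^{2t+1}\le1+dx$ holds at $x=0$ and at $x=1/3$, and so by convexity it holds in between. Thus $p^{2t}/D$ is largest at $p=3$, and
$$\frac{p^{2t}d^2}{D}\le\frac{6\cdot9^t}{d}\le6\theta,\qquad \frac d{d-2^t}\le\frac1{1-6^{-t}}\le1+\theta .$$
Now (D.2) gives $k\le(1+\theta)(1+7\theta)D/d\le(1+15\theta)D/d$. Since $(4/3)^9>12$, we have $\theta\le\frac43d^{-1/9}$, which gives the stated bound.

Statement 1 follows from Lemma C.1. Under the hypothesis of Statement 2 the map $\mathcal A$ is injective, so that statement follows from Lemmas C.1 and B.1.

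For the converse, choose inputs for which $\mathcal A$ is injective, and let $Y=\mathcal AT$ with $T\in V$ arbitrary. If a benign penalty exists, then $T$ is a value of $F$. So $F$ is onto. By Euler's identity the Jacobian of $F$ has rank at most $kd$, and Sard's theorem gives $kd\ge D$. ∎

**Proof of Theorem 3.2.** For a proper sphere with prescribed sign $\varsigma_j$, encode $(\lambda_j,q_j)$ by $w_j=\lambda_j(q_j-c_j)\in E_j$. Then $\lambda_j=\varsigma_j|w_j|/\epsilon_j$. If $w_j\neq0$, then also
$$q_j=z_j(w_j):=c_j+\varsigma_j\epsilon_jw_j/|w_j| .$$
For a point sphere put $w_j=\lambda_j$. The sum $\sum_j\lambda_jq_j^{\otimes p}$ becomes a continuous, positively homogeneous map $\Phi:\prod_j\widehat E_j\to V$ between spaces of equal dimension. We must show that $\Phi$ is bijective.

Let $s=\langle S,\phi\rangle$ for some $S\in V$. A proper sphere contributes the term $\varsigma_j\epsilon_j^{-1}|w_j|\,s(z_j(w_j))$ to $\langle S,\Phi(w)\rangle$. This term is Lipschitz in $w_j$, and away from zero its gradient is exactly $g_j(s,z_j(w_j))$. Integrating along the segment from $w'$ to $w$ gives
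$$\langle S,\Phi(w)-\Phi(w')\rangle=\sum_j(w_j-w_j')\cdot\int g_j(s,z)\,d\mu_j(z).$$
Here $\mu_j$ is the image under $z_j$ of the uniform measure on the segment from $w_j'$ to $w_j$. If $w_j=w_j'$, or if $Z_j$ is a point, any probability measure on $Z_j$ will do. The measures do not depend on $S$.

By Lemma C.2 we can choose $S$ so that the $j$-th integral equals $w_j-w_j'$ for every $j$. Hence $\Phi(w)=\Phi(w')$ implies $w=w'$. By invariance of domain, the image of $\Phi$ contains a neighborhood of zero. By homogeneity it is all of $V$. ∎

**Remark 1.** The spanning hypothesis in Statement 2 of Theorem 3.1 can be dropped if the spheres may depend on the inputs. Replace $V$ by the span of the tensors $x_n^{\otimes p}$, and replace $\phi$ by its projection onto this span. Then $\mathcal A$ is injective, and Lemma C.2 applies with the same anchors.

## E Proof of the Main Theorem: The Multivariate Case

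**Proof of Theorem 3.3.** Here $\mathcal P$ is the space of cubics that are linear in $w$ and quadratic in $q$. Its dimension is $D=M\binom{d+1}2$, and $GL_M(\mathbb R)\times GL_d(\mathbb R)$ acts irreducibly on its dual.

Fix $t$, and take $M,d>2^t$. Use the grid with $p=3$, placed at the points $(w,q)=(a_\iota,a_\iota)$. Write $w'$ and $q'$ for the first $2^t$ coordinates of $w$ and $q$. For $i>2^t$ consider the cubics $w_if(q')$ with $f$ quadratic, and $q_iB(w',q')$ with $B$ bilinear. By Lemma C.3, their linear combinations have arbitrary partial derivatives in the remaining $M+d-2^{t+1}$ coordinates at the grid points. The analogue of (D.1) is therefore
$$3^t(M+d-2^{t+1})\le\nu\le3^t(M+d).$$
As in (D.2), we obtain complete spheres with
$$k\le\big(1+(3/4)^t\big)\Big(\frac D{M+d-2^{t+1}}+9^t(M+d)\Big).$$
Our assumptions give $(M+d)^2/D\le4M/d^2+4/M\to0$. For fixed $t$ it follows that $k\le(1+(3/4)^t+o(1))D/(M+d)$. Now let $t\to\infty$ slowly and apply Lemma C.1.

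The Jacobian of $F$ has rank at most $k(M+d)$. The lower bound follows from Sard's theorem, as in Appendix D. ∎

## F Proof of the Main Theorem on Smooth Activations

**Proof of Theorem 3.4.** The lower bound follows from Sard's theorem, since the network has $k(d+2)$ parameters. For the upper bound, Lemma C.1 shows that it is enough to construct complete spheres.

*Choice of a bias.* Let $i\ge2$ be the least integer with $N\le d^{i+1/2}$. It stays bounded as $d\to\infty$, and $d^{i-1}=o(N)$.

The derivative $\sigma^{(i)}$ has a real zero $b$. For $i=2$ this is assumed. For $i\ge3$, the absence of a zero would make $\sigma^{(i-1)}$ strictly monotone, and hence bounded away from zero on a half-line. Then $\sigma'$ would be unbounded, contrary to the Lipschitz assumption.

Since $\sigma$ is not a polynomial, there is a least $p>i$ with $\sigma^{(p)}(b)\ne0$. We fix one pair $(b,p)$ for each $i$, so that $p$ also stays bounded.

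*Choice of anchors.* Let $\mathcal B$ be the space of polynomials in $q\in\mathbb R^d$ of degree less than $i$. Let $\mathcal H$ be the space of forms of degree $p$, and $D=\dim\mathcal H$. Then $\dim\mathcal B=o(N)$ and $N=o(D)$.

Fix $t$, and let $\nu$ be as in (D.1), so that $\nu^2=O(d^2)=o(D)$. For large $d$, Statement 2 of Lemma B.2 gives $\lceil(N+\dim\mathcal B)/\nu\rceil$ copies of the grid such that being singular on them imposes at least $N+\dim\mathcal B$ independent conditions on $\mathcal H$.

Append $O(d^{i-2})$ anchors forming an interpolation set for polynomials of degree at most $i-2$. An element of $\mathcal B$ that is singular at these anchors has zero gradient everywhere, and so is zero. The total number of anchors plus the number of seeds is at most
$$\big(1+(3/4)^t+o(1)\big)N/d. \tag{F.1}$$

*Generic inputs.* Let $\mathcal K$ consist of the elements of $\mathcal B\oplus\mathcal H$ that are singular at all anchors. Then $\dim\mathcal K\le D-N$ and $\mathcal K\cap\mathcal B=0$. Let $\mathcal K'$ be the projection of $\mathcal K$ to $\mathcal H$.

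The forms $(x\cdot q)^p$, $x\in\mathbb R^d$, span $\mathcal H$. So for generic inputs the $N$ forms $(x_n\cdot q)^p$ are linearly independent modulo $\mathcal K'$. It follows that
$$\mathcal P=\mathcal B\oplus\operatorname{span}\{(x_n\cdot q)^p:1\le n\le N\}$$
meets $\mathcal K$ only in zero. From now on $d$ and the inputs are fixed.

*Passing to the activation.* For $S\in\mathbb R^N$ and $\eta>0$ put
$$s_{\eta,S}(q)=\sum_nS_n\,\sigma(b+\eta\,x_n\cdot q),$$
and let $\pi_{\eta,S}$ be its Taylor polynomial of degree $p$ at zero. By the choice of $b$ and $p$, we have $\pi_{\eta,S}\in\mathcal P$. Its part of degree $p$ shows that $\|\pi_{\eta,S}\|\ge\kappa\eta^p\|S\|$. On any fixed compact set, Taylor's theorem therefore gives
$$\|s_{\eta,S}-\pi_{\eta,S}\|_{C^1}\le C\eta^{p+1}\|S\|\le C\eta\|\pi_{\eta,S}\|. \tag{F.2}$$

The spaces $\mathcal P_\eta=\{\pi_{\eta,S}:S\in\mathbb R^N\}$ are $N$-dimensional subspaces of $\mathcal P$. Along some sequence $\eta\to0$ they converge in the Grassmannian to a subspace $\mathcal P_0\subset\mathcal P$. Apply Lemma C.2 to $\mathcal P_0$. It gives spheres $Z_j$, whose number is bounded by (F.1), such that $\sum_j\dim\widehat E_j=N$ and
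$$\big\|(g_j(\pi,z_j))_j\big\|\ge\kappa\|\pi\|\qquad\text{for all }\pi\in\mathcal P_0,\ z\in\textstyle\prod_jZ_j .$$
For small $\eta$ in the sequence, the same inequality holds on $\mathcal P_\eta$ with $\kappa/2$ in place of $\kappa$. By (F.2), for small enough such $\eta$ the map $S\mapsto(g_j(s_{\eta,S},z_j))_j$ is injective for every $z$. It is an isomorphism because the dimensions agree.

Scaling a sphere and the argument of a function by the same factor only multiplies $g_j$ by a nonzero constant. Hence the spheres $\eta Z_j\times\{b\}\subset\mathbb R^{d+1}$ are complete for $\phi$. Letting $t\to\infty$ slowly with $d$ in (F.1) finishes the proof. ∎
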